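\documentclass{article}
\usepackage{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\gap}{\mathrm{Gap}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Private Stochastic Saddle Points and Variational Inequalities:\\ A Short Proof via Proximal Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassily, Guzm\'an and Menart proved that Lipschitz convex-concave stochastic saddle point problems in the $\ell_p/\ell_q$ setup, $p,q\in[1,2]$, can be solved under $(\epsilon,\delta)$-differential privacy with strong gap $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$. We give a short proof of this theorem, with no loss in gradient complexity and a better dependence on the geometry. It has two steps. The first is a deterministic inequality, valid in every norm, which shows that the errors of the proximal point method enter its residual additively. The second is the usual mirror descent recursion, measured against the \emph{population} proximal point. The proof uses neither algorithmic stability nor recursive regularization. It also gives the corresponding rate for monotone variational inequalities, without assuming that the operator is Lipschitz. The same tools yield a brief proof of those authors' black-box theorem on recursive regularization for saddle points.
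\end{abstract}

\section{Introduction}
A stochastic saddle point problem (SSP) asks for an approximate equilibrium of a convex-concave game whose payoff is known only through $n$ independent samples from a distribution $\cD$:
\[
\min_{w\in\cW}\max_{\theta\in\Theta}\Big\{F_\cD(w,\theta):=\E_{x\sim\cD}[f(w,\theta;x)]\Big\}.
\]
A typical example is minimizing the worst risk over several populations. There $\Theta$ is a simplex and its natural norm is $\ell_1$, so Euclidean guarantees do not suffice.

A stochastic variational inequality (SVI) replaces the payoff by a monotone operator $G_\cD(z)=\E_{x\sim\cD}[g(z;x)]$. Its solutions are the points $z^*\in\cZ$ with
\[
\ip{G_\cD(z^*)}{z-z^*}\ge0\qquad\text{for all }z\in\cZ.
\]

When the samples are personal records, one would like to solve both problems under differential privacy (DP). The obstacle is generalization. Accurate private algorithms for nonsmooth problems reuse their samples, while the strong gap tests the output against a best response chosen after the output is known.

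Bassily, Guzm\'an and Menart overcame this obstacle for Euclidean SSPs \cite{BGM23}, and then for $\ell_p/\ell_q$ SSPs and $\ell_p$ SVIs \cite{BGM24}. The latter proof has five parts: stability of regularized empirical solutions; a generalization lemma for an auxiliary accuracy measure; a solver whose error scales with its initial distance to the solution; an induction that maintains several distance bounds together; and a summation that removes the accumulated regularizers. Most of these are then adapted separately to SVIs. We show that the rates can be obtained without any of them.

\subsection{Contributions}
We prove one bound for SSPs and SVIs together (Theorem~\ref{thm:main}). The algorithm takes $\lceil\log n\rceil$ approximate proximal steps with doubling regularization, and the analysis follows a single number, the residual of the population proximal point. An error in one step raises the next residual by at most an additive term (Lemma~\ref{lem:residual}). Each error is bounded on its own, whatever happened in earlier steps (Lemma~\ref{lem:round}). The only statistical input is the variance of a mean of i.i.d.\ vectors.

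For $\ell_p/\ell_q$ SSPs this gives strong gap $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$ in $\tilde O\big(\min\{n^2\epsilon^{1.5}/\sqrt d,\,n^{3/2}\}\big)$ gradient evaluations, which is the main result of \cite{BGM24} (Corollary~\ref{cor:ssp}). The power of the geometric parameter $\kappa\le\log d$ drops from $2.5$ to $1.5$. For SVIs it drops from $3.5$ to $1.5$, and continuity of the operator replaces Lipschitz continuity (Corollary~\ref{cor:svi}).

In \cite{BGM24} the SSP rate is derived from a theorem about recursive regularization with an arbitrary subroutine. Our rates do not need that theorem, but we reprove it as well (Theorem~\ref{thm:rr}). We do not revisit that paper's lower bounds, its black-box reduction for SVIs, or its faster algorithm for Euclidean SVIs.

\subsection{Related Work}
Private stochastic convex minimization is a special case of both problems. Its lower bounds \cite{BFTT19,AFKT21,BGN21} show that the SSP rate is optimal up to logarithmic factors. The same holds for the SVI rate when $p-1=\Omega(1)$ \cite{BG22,BGM24}. Our algorithm is essentially the localized noisy mirror descent of Asi, Feldman, Koren and Talwar \cite{AFKT21}, which builds on \cite{FKT20}, applied to a monotone operator. Their analysis telescopes the values of the objective. We use the residual in place of those values, and this analysis is our contribution. For smooth Euclidean SSPs, localization was used in \cite{ZTOH22} to bound the weak gap.

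Recursive regularization is due to Allen-Zhu \cite{AZ18}. Besides its use in \cite{BGM23,BGM24}, it is a standard route to small residuals in stochastic problems \cite{DD18,CL24,LK26}. The idea of bounding the strong gap through a nearby point with small residual comes from \cite{BGM23}.

Both of our lemmas have classical roots. In Hilbert space, the residual of the exact proximal point method \cite{Roc76} is nonincreasing \cite{BL78}. The case $v=z$ of Lemma~\ref{lem:residual} is the usual bound on the Yosida approximation in Banach space \cite{BCP70}. Lemma~\ref{lem:round} combines the mirror descent inequality \cite{NJLS09}, the step sizes of \cite{LSB12}, and a familiar device of M-estimation: compare sample and population only at the population solution. See \cite{ADS26} for recent results on regularized empirical solutions of monotone problems.

\section{Preliminaries}\label{sec:prelim}
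We write $\log$ for $\log_2$ and assume $n,d\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. The three facts below are standard, and are verified in Appendix~\ref{app:facts}.

\paragraph{Norms.}
Let $\|\cdot\|$ be a norm on $\R^d$ with dual $\|\cdot\|_*$, and let $J=\partial(\frac12\|\cdot\|^2)$. Every $j\in J(v)$ satisfies $\ip jv=\|v\|^2$ and $\|j\|_*=\|v\|$. We call the norm \emph{$\kappa$-convex} if $\frac12\|\cdot\|^2$ is $\frac1\kappa$-strongly convex with respect to it. For $p\in(1,2]$ the $\ell_p$ norm is $\frac1{p-1}$-convex and its square is differentiable \cite[Chapter 5]{Beck17}.

\begin{fact}\label{fact:mean}
If the norm is $\kappa$-convex and $\xi_1,\dots,\xi_m$ are independent mean-zero vectors with $\|\xi_i\|_*\le R$, then $\E\|\frac1m\sum_i\xi_i\|_*^2\le\kappa R^2/m$.
\end{fact}

\paragraph{Saddle Point Problems and Variational Inequalities.}
The set $\cZ\subset\R^d$ is compact and convex, with diameter at most $D$. The algorithm receives $S\sim\cD^n$ and can evaluate a measurable map $g:\cZ\times\cX\to\R^d$ with $\|g\|_*\le L$. We write $G_S$ for the average of $g(\cdot;x)$ over $x\in S$.

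In an SSP, $\cZ=\cW\times\Theta$, the norm is $\|[w,\theta]\|^2=\|w\|_w^2+\|\theta\|_\theta^2$, and each $f(\cdot,\cdot;x)$ is convex-concave and $L$-Lipschitz. For $z=[z_w,z_\theta]$, let $\Gamma(z;x)$ be the set of pairs consisting of a subgradient of $f(\cdot,z_\theta;x)$ at $z_w$ and a subgradient of $-f(z_w,\cdot;x)$ at $z_\theta$. Here $g(z;x)\in\Gamma(z;x)$.

In an SVI, each $g(\cdot;x)$ is monotone and continuous, and we put $\Gamma(z;x)=\{g(z;x)\}$. The gap functions of the two problems are, respectively,
\[
\gap(z)=\max_{y\in\cZ}\big\{F_\cD(z_w,y_\theta)-F_\cD(y_w,z_\theta)\big\}
\qquad\text{and}\qquad
\gap(z)=\max_{y\in\cZ}\ip{G_\cD(y)}{z-y}.
\]
The \emph{strong gap} of an algorithm with output $z$ is $\E[\gap(z)]$.

\paragraph{Monotone Operators.}
A set-valued map $B$ is monotone if $\ip{a-a'}{u-u'}\ge0$ whenever $a\in B(u)$ and $a'\in B(u')$. For either problem, let $A$ be the expectation of $\Gamma$ plus the normal cone of $\cZ$. Precisely, for $u\in\cZ$ we write $a\in A(u)$ if there is a measurable \emph{witness} $h$, with $h(x)\in\Gamma(u;x)$ and $\|h(x)\|_*\le2L$ almost surely, such that
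\begin{equation}\label{eq:witness}
\ip{\E_{x\sim\cD}[h(x)]-a}{y-u}\ge0\qquad\text{for all }y\in\cZ.
\end{equation}
We call $\|a\|_*$ a \emph{residual} of $u$. The witness only serves to choose the right subgradients of a nonsmooth loss. In an SVI it is $g(u;\cdot)$.

\begin{fact}\label{fact:gap}
The maps $\Gamma(\cdot;x)$ and $A$ are monotone. If $a\in A(u)$, then $\gap(z)\le D\|a\|_*+2L\|z-u\|$ for all $z\in\cZ$.
\end{fact}

\begin{fact}\label{fact:prox}
Let $\psi:\R^d\to\R$ be strongly convex. Assume it has the form $\psi_w(w)+\psi_\theta(\theta)$ in an SSP, and is differentiable in an SVI. Then exactly one $u\in\cZ$ satisfies $0\in A(u)+\partial\psi(u)$. In an SSP, it is the saddle point of $F_\cD+\psi_w-\psi_\theta$.
\end{fact}

\paragraph{Differential Privacy \cite{DMNS06}.}
An algorithm is $(\epsilon,\delta)$-DP if replacing one data point can raise the probability of any set of outputs from $P$ to at most $e^\epsilon P+\delta$.

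\section{A Residual Analysis for Localization}\label{sec:main}

\begin{algorithm}[h]
\caption{Localized Mirror Descent}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $S\in\cX^n$, oracles $\cO_t$, steps per round $K$, any $z_0\in\cZ$
\STATE Set $T=\lceil\log n\rceil$ and take disjoint blocks $S_1,\dots,S_T$ of $S$, each of size $m=\lfloor n/T\rfloor$
\FOR{$t=1$ to $T$}
\STATE Set $\lambda_t=2^{t-T}L/D$, \ $\psi_t=\frac{\lambda_t}2\|\cdot-z_{t-1}\|^2$, \ $y_1=z_{t-1}$
\FOR{$k=1$ to $K$}
\STATE $y_{k+1}=\argmin_{y\in\cZ}\big\{\frac2{k+1}\ip{\cO_t(y_k)+\nabla\psi_t(y_k)}{y}+V_t(y,y_k)\big\}$
\ENDFOR
\STATE $z_t=y_{K+1}$
\ENDFOR
\STATE \textbf{Output:} $z_T$
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm Overview.}
Each round of Algorithm~\ref{alg:main} centers one regularizer at the previous output and runs mirror descent on a fresh block of data. Earlier regularizers are discarded. Here $V_t(y,y')=\psi_t(y)-\psi_t(y')-\ip{\nabla\psi_t(y')}{y-y'}$ is the Bregman divergence of $\psi_t$. The oracle $\cO_t$ uses only $S_t$ and fresh randomness. We require that for some $M\ge L$, conditionally on $S$ and on all earlier calls,
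\begin{equation}\label{eq:oracle}
\E[\cO_t(y)]=G_{S_t}(y)\qquad\text{and}\qquad\E\|\cO_t(y)\|_*^2\le M^2.
\end{equation}
Thus the oracle need only be unbiased for the \emph{empirical} operator, and may reuse samples freely.

\paragraph{Guarantees of Localization.}
The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Consider an SSP or an SVI whose norm is $\kappa$-convex and has a differentiable square. Under \eqref{eq:oracle}, Algorithm~\ref{alg:main} satisfies
\[
\E[\gap(z_T)]\le\frac{2DL}{n}+4TD\alpha,\qquad\text{where}\quad
\alpha=4\kappa\Big(L\sqrt{\frac\kappa m}+\frac M{\sqrt K}\Big).
\]
\end{theorem}

\paragraph{Key Proof Ideas.}
Let $u_t$ be the population proximal point of round $t$, defined through Fact~\ref{fact:prox} by $-\nabla\psi_t(u_t)\in A(u_t)$. It has residual $\lambda_t\|u_t-z_{t-1}\|$. When $\lambda_t$ is small, this residual is small but $u_t$ is hard to estimate. When $\lambda_t$ is large, $u_t$ is easy to estimate. The first lemma carries a small residual from the one regime to the other.

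\begin{lemma}\label{lem:residual}
Let $\|\cdot\|$ be any norm, $B$ a monotone map and $\lambda>0$. If $0\in B(u)+\lambda J(u-z)$ and $a\in B(v)$, then
\[
\lambda\|u-z\|\le\|a\|_*+2\lambda\|v-z\|.
\]
If $a=0$, then moreover $\|u-z\|\le\|v-z\|$.
\end{lemma}

In words, the new residual is at most the old residual plus a term for the error in the center $z$. The coefficient of $\|a\|_*$ is exactly one. A larger constant would compound over $\log n$ rounds to a power of $n$. The second lemma bounds the error.

\begin{lemma}\label{lem:round}
Under the hypotheses of Theorem~\ref{thm:main}, $\lambda_t\,\E\|z_t-u_t\|\le\alpha$ for every $t$.
\end{lemma}

The iterates $y_k$ depend on $S_t$, so $G_{S_t}(y_k)$ may be far from $G_\cD(y_k)$. But mirror descent only needs a lower bound on $\ip{G_{S_t}(y_k)}{y_k-u_t}$. Monotonicity gives one by moving the evaluation point from $y_k$ to $u_t$. Since $u_t$ is independent of $S_t$, what remains is an ordinary sample mean.

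\paragraph{Guarantees of Recursive Regularization.}
The same ideas recover the general theorem of \cite[Section 3]{BGM24}, which is not used in the rest of this paper. That algorithm has $T=\max\{0,\lfloor\log\frac L{D\lambda}\rfloor\}$ rounds, on disjoint blocks $S_t$ of size $n'=\lfloor n/\log n\rfloor$. In round $t$ a subroutine, started at $z_{t-1}=[w_{t-1},\theta_{t-1}]$, computes $z_t$ from $S_t$ and the loss
\[
f(w,\theta;x)+\sum_{s=0}^{t-1}2^{s+1}\lambda\big(\|w-w_s\|_w^2-\|\theta-\theta_s\|_\theta^2\big).
\]
Given an empirical loss $\hat F$ with saddle point $v$, the subroutine has \emph{$\hat\alpha$-relative accuracy} if its output $z$ satisfies $\E[\hat F(z_w,v_\theta)-\hat F(v_w,z_\theta)]\le\hat D\hat\alpha$ whenever $\hat D$ bounds the expected distance from its starting point to $v$.\footnote{We use $\hat D=2D/2^t$, as does the corresponding estimate in the proof in \cite{BGM24}. Their listing has $D/2^t$, which need not bound this distance when $t=1$.}

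\begin{theorem}[\cite{BGM24}]\label{thm:rr}
Consider an SSP in which $\|\cdot\|_w^2$ and $\|\cdot\|_\theta^2$ are $\frac1\kappa$-strongly convex. Suppose the subroutine has $\hat\alpha$-relative accuracy on $5L$-Lipschitz losses and $n'$ samples. With $\lambda=\frac{48}D\big(\hat\alpha\kappa^2+L\kappa^{3/2}/\sqrt{n'}\big)$, recursive regularization has strong gap
\[
O\Big(D\hat\alpha\kappa^2\log n+\frac{DL\kappa^{3/2}\log^{3/2}n}{\sqrt n}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rr}.

\section{Near Optimal Rates for Private $\ell_p/\ell_q$ Saddle Point Problems}\label{sec:dp}

\paragraph{Setup.}
Let $p,q\in[1,2]$. Suppose $\cW$ has $\ell_p$ diameter at most $D_w$ and $\Theta$ has $\ell_q$ diameter at most $D_\theta$. In these norms $f$ is $L_w$-Lipschitz in $w$ and $L_\theta$-Lipschitz in $\theta$, and the two components of $g$ obey the matching dual bounds. Put $C=(D_w^2L_w^2+D_\theta^2L_\theta^2)^{1/2}$.

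We change norms as in \cite{AFKT21,BGM24}. Divide $w$ by $D_w$ and $\theta$ by $D_\theta$, and set
\[
\bar p=\max\Big\{p,1+\frac1{\log d}\Big\},\qquad
\bar q=\max\Big\{q,1+\frac1{\log d}\Big\},\qquad
\|[w,\theta]\|^2=\|w\|_{\bar p}^2+\|\theta\|_{\bar q}^2.
\]
This norm is $\kappa$-convex with $\kappa=\max\{\frac1{\bar p-1},\frac1{\bar q-1}\}\le\log d$. H\"older's inequality gives $\|\cdot\|_{\bar p}\le\|\cdot\|_p\le2\|\cdot\|_{\bar p}$, and likewise for $q$. We may therefore take $D=\sqrt2$ and $L=2C$.

\paragraph{Private Oracle.}
We use the usual noisy minibatch gradient. Let $\Sigma$ be the diagonal matrix with entries $d^{1/\bar p-1/2}$ on the $w$ coordinates and $d^{1/\bar q-1/2}$ on the $\theta$ coordinates. Each call draws a uniform batch $I$ of $b$ points from $S_t$ without replacement, draws $\xi\sim\mathcal N(0,\mathbb I_d)$, and returns
\[
\cO_t(y)=\frac1b\sum_{x\in I}g(y;x)+\sigma\Sigma\xi,\qquad
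b=\Big\lceil m\sqrt{\epsilon/K}\Big\rceil,\qquad
\sigma=\frac{35L\sqrt{K\log(1/\delta)}}{m\epsilon}.
\]

\begin{lemma}\label{lem:oracle}
This oracle satisfies \eqref{eq:oracle} with $M^2=2L^2+4\kappa d\sigma^2$, and it makes Algorithm~\ref{alg:main} $(\epsilon,\delta)$-DP.
\end{lemma}

\paragraph{Main Result for Private SSPs.}
It remains to choose $K$. The calculations for this section are in Appendix~\ref{app:dp}.

\begin{corollary}\label{cor:ssp}
For all $p,q\in[1,2]$ and any $\tilde\kappa\ge\kappa$, there is an $(\epsilon,\delta)$-DP algorithm for $\ell_p/\ell_q$ SSPs with strong gap
\begin{equation}\label{eq:rate}
O\bigg(C\Big(\frac{\kappa^{3/2}\log^{3/2}n}{\sqrt n}+\frac{\kappa\log^2(n)\sqrt{\tilde\kappa d\log(1/\delta)}}{n\epsilon}\Big)\bigg)
\end{equation}
whose number of gradient evaluations is at most
\begin{equation}\label{eq:cost}
2\min\bigg\{\frac{n^2\epsilon^{1.5}}{\log(n)\sqrt{\tilde\kappa d\log(1/\delta)}},\ \frac{n^{3/2}}{\sqrt{\log n}}\bigg\}.
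\end{equation}
\end{corollary}

The value $\tilde\kappa=1+\mathbf 1\{p<2\text{ or }q<2\}\log d$ used in \cite{BGM24} is admissible. With it we obtain the main result of \cite[Section 4]{BGM24}, saving a factor $\kappa$ in the gap and a factor $\sqrt\kappa$ in the number of gradients.

\section{Extension to Variational Inequalities}
Theorem~\ref{thm:main} already covers SVIs, and the oracle uses only the bound on $g$. So Section~\ref{sec:dp} applies with the $\theta$ coordinates omitted, and gives the following.

\begin{corollary}\label{cor:svi}
Let $p\in[1,2]$ and let $\cZ$ have $\ell_p$ diameter at most $D_0$. Let each $g(\cdot;x)$ be monotone, continuous, and bounded by $L_0$ in the dual norm. Put $C=D_0L_0$ and $\kappa=\frac1{\bar p-1}$. For any $\tilde\kappa\ge\kappa$, there is an $(\epsilon,\delta)$-DP algorithm for this SVI with strong gap \eqref{eq:rate} that evaluates $g$ at most \eqref{eq:cost} times.
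\end{corollary}

By comparison, \cite[Section 5]{BGM24} assumes a $\beta$-Lipschitz operator, and the statistical term of its general bound grows with $\beta D+L$. The parameter $\beta$ enters there when stability is converted into generalization, a step that our proof does not have.

\appendix

\section{Supplementary Facts}\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fact:mean}]
The conjugate of a $\frac1\kappa$-strongly convex function is $\kappa$-smooth in the dual norm \cite[Chapter 5]{Beck17}. Hence $\phi=\frac12\|\cdot\|_*^2$ satisfies $\phi(a+\xi)\le\phi(a)+\ip{\nabla\phi(a)}\xi+\frac\kappa2\|\xi\|_*^2$. Add the $\xi_i$ one at a time. Each linear term has mean zero, so $\E\|\sum_i\xi_i\|_*^2\le\kappa mR^2$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:gap}]
In an SSP, the two subgradient inequalities for $h\in\Gamma(u;x)$ add up to
\begin{equation}\label{eq:subgrad}
f(u_w,y_\theta;x)-f(y_w,u_\theta;x)\le\ip h{u-y}\qquad\text{for all }y\in\cZ.
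\end{equation}
Exchanging $u$ and $y$ and adding shows that $\Gamma(\cdot;x)$ is monotone. In an SVI this is assumed. If $h,h'$ witness $a\in A(u)$ and $a'\in A(u')$, then \eqref{eq:witness} gives $\ip{a-a'}{u-u'}\ge\ip{\E h-\E h'}{u-u'}\ge0$.

The term indexed by $y$ in $\gap(u)$ is at most $\ip{\E h}{u-y}$, by \eqref{eq:subgrad} in an SSP and by monotonicity in an SVI. By \eqref{eq:witness} this is at most $\ip a{u-y}\le D\|a\|_*$. Replacing $u$ by $z$ changes the term by at most $2L\|z-u\|$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:prox}]
Uniqueness holds because $A$ is monotone and $\psi$ is strongly convex. For existence in an SVI, recall that every continuous $H:\cZ\to\R^d$ has a point $u$ with $\ip{H(u)}{y-u}\ge0$ for all $y\in\cZ$ \cite{HS66}. Take $H=G_\cD+\nabla\psi$.

In an SSP, the continuous convex-concave function $F_\cD+\psi_w-\psi_\theta$ has a saddle point $u$ \cite{Sion58}. Extend $f(\cdot,u_\theta;x)$ to the whole space by $\tilde f(w;x)=\min_{w'\in\cW}\{f(w',u_\theta;x)+L\|w-w'\|_w\}$, which is convex and $L$-Lipschitz. Since $u_w$ minimizes $\E\tilde f+\psi_w$ on $\cW$, there are subgradients $c$ of $\E\tilde f$ and $j_w$ of $\psi_w$ at $u_w$ with $\ip{c+j_w}{w-u_w}\ge0$ on $\cW$. Every subgradient of a finite expectation of convex functions is the expectation of a measurable selection of subgradients \cite{Ber73}. So $c=\E h_w$ with $h_w(x)\in\partial\tilde f(u_w;x)$, of dual norm at most $L$. Obtain $h_\theta$ and $j_\theta$ likewise from $-f(u_w,\cdot;x)$. Then $[h_w,h_\theta]$ witnesses $-[j_w,j_\theta]\in A(u)$.
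\end{proof}

\section{Missing Proofs from Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:residual}}
Let $r=\|u-z\|$ and $e=\|v-z\|$. We may assume $r>0$. Take $j\in J(u-z)$ with $-\lambda j\in B(u)$. Writing $u-v=(u-z)-(v-z)$ in the outer steps and using monotonicity in the middle one,
\[
\lambda r(r-e)\le\lambda\ip j{u-v}\le\ip a{v-u}\le\|a\|_*(r+e).
\]
Since $(r-2e)(r+e)\le r(r-e)$, dividing by $r+e$ gives $\lambda(r-2e)\le\|a\|_*$. If $a=0$, the display gives $r\le e$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}
Condition on the rounds before $t$. This fixes $\psi=\psi_t$, $V=V_t$ and $u=u_t$, and leaves $S_t\sim\cD^m$. With $\mu=\lambda_t/\kappa$ we have $V(y,y')\ge\frac\mu2\|y-y'\|^2$. Let $h$ witness $-\nabla\psi(u)\in A(u)$, and put
\[
\Delta=\frac1m\sum_{x\in S_t}h(x)-\E h.
\]
Fact~\ref{fact:mean} gives $\E\|\Delta\|_*^2\le16\kappa L^2/m$. Almost surely, for all $y\in\cZ$ simultaneously, monotonicity of $\Gamma$ and then \eqref{eq:witness} give
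\begin{align}
\ip{G_{S_t}(y)+\nabla\psi(y)}{y-u}
&\ge\ip{\Delta+\E h+\nabla\psi(y)}{y-u}\nonumber\\
&\ge\ip{\Delta-\nabla\psi(u)+\nabla\psi(y)}{y-u}\nonumber\\
&=\ip\Delta{y-u}+V(y,u)+V(u,y)\ \ge\ V(u,y)-\frac{\|\Delta\|_*^2}{2\mu}.\label{eq:drift}
\end{align}

The rest is the standard mirror descent calculation. Let $\eta_k=\frac2{k+1}$ and $v_k=\cO_t(y_k)+\nabla\psi(y_k)$. Since $\|\nabla\psi\|_*\le\lambda_tD\le L\le M$ on $\cZ$, we have $\E\|v_k\|_*^2\le4M^2$. The optimality condition $\ip{\eta_kv_k+\nabla\psi(y_{k+1})-\nabla\psi(y_k)}{u-y_{k+1}}\ge0$ yields
\begin{align*}
V(u,y_{k+1})&\le V(u,y_k)+\eta_k\ip{v_k}{u-y_{k+1}}-V(y_{k+1},y_k)\\
&\le V(u,y_k)-\eta_k\ip{v_k}{y_k-u}+\frac{\eta_k^2\|v_k\|_*^2}{2\mu}.
\end{align*}
Put $P_k=2\mu\,\E V(u,y_k)-\E\|\Delta\|_*^2$. By \eqref{eq:oracle} and \eqref{eq:drift}, $2\mu\,\E\ip{v_k}{y_k-u}\ge P_k$. Hence $P_{k+1}\le(1-\eta_k)P_k+4\eta_k^2M^2$, and so
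\[
k(k+1)P_{k+1}\le(k-1)kP_k+16M^2.
\]
Summing over $k\le K$ gives $P_{K+1}\le16M^2/K$. Therefore
\[
\mu^2\,\E\|z_t-u\|^2\le2\mu\,\E V(u,y_{K+1})\le\frac{16\kappa L^2}m+\frac{16M^2}K\le\frac{\alpha^2}{\kappa^2}.
\]
The lemma follows from Jensen's inequality and $\lambda_t=\kappa\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $a_t=-\nabla\psi_t(u_t)\in A(u_t)$, so that $\|a_t\|_*=\lambda_t\|u_t-z_{t-1}\|$. In particular $\|a_1\|_*\le\lambda_1D\le2L/n$. Apply Lemma~\ref{lem:residual} with $B=A$, $(u,z,v)=(u_{t+1},z_t,u_t)$ and $\lambda=\lambda_{t+1}=2\lambda_t$. It gives
\[
\|a_{t+1}\|_*\le\|a_t\|_*+4\lambda_t\|z_t-u_t\|.
\]
By Fact~\ref{fact:gap} and $L=\lambda_TD$,
\[
\gap(z_T)\le D\|a_T\|_*+2D\lambda_T\|z_T-u_T\|\le\frac{2DL}n+4D\sum_{t=1}^T\lambda_t\|z_t-u_t\|.
\]
Take expectations and apply Lemma~\ref{lem:round}. \qed

\subsection{Proof of Theorem~\ref{thm:rr}}\label{app:rr}
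Here the norm is $2\kappa$-convex, which forces $\kappa\ge\frac12$. We show that the strong gap is at most $(16T+4)\lambda D^2$. This suffices because $T\le\log n$. If $T=0$ the bound follows from $\gap\le2LD$, so let $T\ge1$.

Put $D_t=D/2^t$ and $\Psi_t=\sum_{s<t}2^{s+1}\lambda\|\cdot-z_s\|^2$. This function is strongly convex with modulus $\mu_t=2^t\lambda/\kappa$. It is $4L$-Lipschitz on $\cZ$, so the subroutine receives $5L$-Lipschitz losses. Let $\hat A_t$ be the operator $A$ of the empirical distribution of $S_t$. By Fact~\ref{fact:prox}, the population and empirical saddle points $u_t$ and $v_t$ of round $t$ are the zeros of $A+\partial\Psi_t$ and $\hat A_t+\partial\Psi_t$.

Define $\Delta$ from the witness at $u_t$ as in the proof of Lemma~\ref{lem:round}. By \eqref{eq:witness}, the same witness shows that $\Delta\in(\hat A_t+\partial\Psi_t)(u_t)$. Strong monotonicity then gives $\mu_t\|u_t-v_t\|\le\|\Delta\|_*$. Fact~\ref{fact:mean} yields the first bound below. The second is Lemma~\ref{lem:residual} with $B=A+\partial\Psi_t$ and $a=0$:
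\[
\E\|u_t-v_t\|\le\frac{4L}{\mu_t}\sqrt{\frac{2\kappa}{n'}}\le\frac{D_t}8,
\qquad\qquad
\|u_{t+1}-z_t\|\le\|u_t-z_t\|.
\]

We claim that $\E\|z_t-u_t\|\le\frac34D_t$. First, $\E\|z_{t-1}-v_t\|\le2D_t$. This is the diameter bound when $t=1$, and otherwise follows from the display and the claim for $t-1$. Strong convexity and relative accuracy now give $\E\|z_t-v_t\|^2\le4D_t\hat\alpha/\mu_t\le D_t^2/4$. So $\E\|z_t-u_t\|\le D_t/2+D_t/8$, which proves the claim.

Along the path $z_s,u_{s+1},z_{s+1},\dots,u_T$, each edge at $z_r$ has expected length at most $D_r$. Hence $\E\|u_T-z_s\|\le4D_s$. Since $0\in A(u_T)+\partial\Psi_T(u_T)$, Fact~\ref{fact:gap} gives
\[
\E[\gap(z_T)]\le D\sum_{s<T}2^{s+2}\lambda\cdot4D_s+2LD_T\le(16T+4)\lambda D^2.
\]
This is the required bound. \qed

\section{Missing Proofs from Section~\ref{sec:dp}}\label{app:dp}
Throughout this appendix, $\tau=\log(1/\delta)\ge1$.

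\subsection{Proof of Lemma~\ref{lem:oracle}}
A mechanism is $(\omega,\gamma)$-RDP if the R\'enyi divergence of order $\omega$ between its outputs on datasets differing in one point is at most $\gamma$. We use two published accounting results.
\begin{enumerate}
\item \cite{Mir17} Adding $\mathcal N(0,\sigma^2\mathbb I_d)$ to a query of $\ell_2$ sensitivity $c$ is $(\omega,\omega c^2/(2\sigma^2))$-RDP for all $\omega>1$. At a fixed order, the parameters $\gamma$ add under adaptive composition. An $(\omega,\gamma)$-RDP mechanism is $(\gamma+\frac{\ln(1/\delta)}{\omega-1},\delta)$-DP.
\item \cite{BDRS18}, also stated in \cite[Theorem A.3]{KLL21}. Let $\rho,s\in(0,0.1]$ satisfy $\ln(1/s)\ge3\rho(2+\log(1/\rho))$. Suppose a mechanism is $(\omega,\omega\rho)$-RDP for all $\omega>1$. Then running it on a uniformly random subset containing a fraction $s$ of the data is $(\omega,13s^2\omega\rho)$-RDP for $1<\omega<\ln(1/s)/(4\rho)$.
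\end{enumerate}

\textit{Privacy Bound:} H\"older's inequality gives $\|\Sigma^{-1}a\|_2\le\|a\|_*$. So on a fixed batch, $\Sigma^{-1}\cO_t(y)$ is a Gaussian mechanism with sensitivity $2L/b$. It is $(\omega,\omega\rho)$-RDP for all $\omega>1$, where $\rho=2L^2/(b\sigma)^2\le\epsilon/(600\tau)$.

Let $s=b/m$ and $\omega=1+2\tau/\epsilon\le3\tau/\epsilon$. Each oracle call is $(\omega,100s^2\omega\rho)$-RDP. For $s\le0.1$ this follows from item 2, whose conditions hold since $\rho\le\frac1{600}$ and $\omega\rho\le\frac1{200}$. For $s>0.1$ it follows by conditioning on the batch. The $K$ calls of a round therefore have total parameter
\[
100Ks^2\omega\rho=\frac{200KL^2\omega}{m^2\sigma^2}\le\frac{600\,\epsilon}{35^2}\le\frac\epsilon2.
\]
By item 1 the round is $(\epsilon,\delta)$-DP. Each data point is used in at most one round, so the whole algorithm is $(\epsilon,\delta)$-DP.

\textit{Moment Bound:} The oracle is unbiased. Let $r=\bar p/(\bar p-1)\ge2$, so that $r-1\le\kappa$ and $\Sigma$ equals $d^{1/2-1/r}$ on the $w$ coordinates. A standard Gaussian $N$ satisfies $(\E|N|^r)^{2/r}\le r-1$. By Jensen's inequality,
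\[
\E\|(\Sigma\xi)_w\|_r^2\le d^{1-2/r}\big(d\,\E|N|^r\big)^{2/r}\le\kappa d.
\]
The same holds for the $\theta$ coordinates. Thus $\E\|\cO_t(y)\|_*^2\le2L^2+2\sigma^2\E\|\Sigma\xi\|_*^2\le2L^2+4\kappa d\sigma^2$. \qed

\subsection{Proof of Corollaries~\ref{cor:ssp} and~\ref{cor:svi}}
Take $K=\lfloor\min\{m,\ m^2\epsilon^2/(\tilde\kappa d\tau)\}\rfloor$. If $K=0$, then $\sqrt{\tilde\kappa d\tau}>m\epsilon$ and we output $z_0$. Its gap is at most $2DL=O(C)$, which is within \eqref{eq:rate}. Otherwise run Algorithm~\ref{alg:main} with the private oracle. By Lemma~\ref{lem:oracle} it is $(\epsilon,\delta)$-DP, and
\[
\frac M{\sqrt K}=O\Big(\frac L{\sqrt m}+\frac{L\sqrt{\tilde\kappa d\tau}}{m\epsilon}\Big).
\]
Since $m=\Theta(n/\log n)$, Theorem~\ref{thm:main} gives \eqref{eq:rate}. Finally, $K\le m^2\epsilon$ implies $b\le2m\sqrt{\epsilon/K}$. The algorithm thus evaluates $g$ at most $TKb\le2n\sqrt{\epsilon K}$ times, and \eqref{eq:cost} follows from $m\le n/\log n$. \qed

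\end{document}
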